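# How Much Is a Predicted Transition Matrix Worth? Minimax Rates for Discounted MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu, Jiang and Cheung asked how far a predicted transition matrix can reduce the number of samples needed to solve a discounted MDP from a given initial distribution. We give matching lower and upper bounds. Every MDP has an *escape profile*, which records how well a given number of state-action pairs can contain the trajectories of all policies. We determine the minimax loss, up to logarithmic factors, as a function of this profile, the prediction error $\Delta$, the horizon $H$, the number $N$ of pairs and the sample budget. The lower bound holds for algorithms that know the profile and $\Delta$. One algorithm that knows neither attains it.

Predictions far too crude to act on can still save polynomially many samples. For one power-law profile and fixed $H$, an error of $\epsilon^{1/3}$ lowers the cost of an $\epsilon$-optimal policy from $\epsilon^{-3}$ to $\epsilon^{-2}$. When the predicted dynamics stay in a small set, the cost is essentially independent of $N$ up to the threshold $\Delta=\sqrt{\epsilon/H^3}$, where a term $NH^5\Delta^2\epsilon^{-2}$ becomes unavoidable.

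## 1 Introduction

Consider a discounted Markov decision process (DMDP) with states $\mathcal S$, a set $\mathcal N$ of $N$ state-action pairs, rewards $r_z\in[0,1]$, initial distribution $q$ and discount factor $\gamma$. Write $H=(1-\gamma)^{-1}$. Only the transition matrix $P$ is unknown, and a generative model returns samples from any row $P_z$. Finding an $\epsilon$-optimal policy takes $\tilde\Theta(NH^3\epsilon^{-2})$ samples in the worst case [1, 2, 7, 11, 17].

Lyu, Jiang and Cheung [12] also give the learner a prediction $\hat P$, with unknown error
$$\mathrm{Dist}=\max_{z\in\mathcal N}\|\hat P_z-P_z\|_1 .$$
They show that the worst-case rate does not improve. They also state, for a primal-dual algorithm, the sample complexity
$$\tilde O\big(|\mathcal S|H^4\epsilon^{-2}+NH^4\min\{1,\mathrm{Dist}^2\}\epsilon^{-2}+NH^2\epsilon^{-1}\big).\tag{1}$$

Over the class of all DMDPs, the benefit of a prediction is all or nothing. If $\mathrm{Dist}\le\epsilon/H^2$, an optimal policy for $\hat P$ is already $\epsilon$-optimal. If the error is larger by a constant factor, the full rate is needed (see [14] for the episodic case). The instances behind this statement require every pair to be learned accurately. In many large models, however, most pairs are rarely reached. This leads to our question.

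*Given how concentrated the trajectories of a DMDP are, how many samples does a prediction with error $\Delta$ save?*

**Impossibility Results.** Section 3 proves a lower bound for each escape profile, prediction error and budget (Theorem 1). It also shows that a cost proportional to $N\Delta^2\epsilon^{-2}$ arises for arbitrary predicted dynamics with a noisy terminal outcome (Theorem 2). A three-state example shows that no algorithm attains (1) as stated (Proposition 1).

**A Matching Algorithm.** Section 4 attains the bound of Theorem 1 up to logarithmic factors (Theorem 3). The algorithm is given neither the profile nor the prediction error, and it needs no minimum sample size.

**Two Consequences.** Suppose that under $\hat P$ all policies stay within $M$ of the $N$ pairs, and that $\mathrm{Dist}\le\Delta$. Up to logarithmic factors, the minimax sample complexity is the following (Corollary 1).

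| Prediction error | Samples |
|---|---|
| $\Delta\lesssim \epsilon H^{-2}$ | $0$ |
| $\epsilon H^{-2}\lesssim\Delta\lesssim\epsilon^{1/2}H^{-3/2}$ | $MH^3\epsilon^{-2}$ |
| $\epsilon^{1/2}H^{-3/2}\lesssim\Delta\le H^{-1}$ | $MH^3\epsilon^{-2}+NH^5\Delta^2\epsilon^{-2}$ |
| $\Delta\ge H^{-1}$ | $NH^3\epsilon^{-2}$ |

Suppose instead that $N$ is large and that true trajectories leave the best $m$ pairs with probability $O(m^{-1/2})$. Without a prediction the cost is $H^4\epsilon^{-3}$. With a prediction whose error lies between $\epsilon H^{-2}$ and $H^{-1}$, it is $H^3\epsilon^{-2}+H^7\Delta^3\epsilon^{-3}$ (Corollary 2).

### 1.1 Techniques Overview: What Does $\hat P$ Buy?

Put $d=\min\{1,H\Delta\}$. A prediction supplies two things. It gives every value to relative accuracy $d$, and it locates all but a fraction $d$ of the trajectories. The trajectories that it fails to locate are still controlled to accuracy $d$, so they cost only $Hd^2$. This product explains the second threshold in the table.

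Beyond that threshold, the learner must either discover the unpredicted states by simulation or sample all $N$ pairs. Our lower bound hides a few relevant states among many decoys, so that neither approach is cheap.

The upper bound has two main ingredients. The first bounds the loss by the *worst local accuracy met along a trajectory*. It retains the $H^3$ rate when sample sizes are very uneven. The second finds a small set that all policies rarely leave, at a cost nearly linear in its size. It replans after each discovery using old samples, and a counting argument shows that few of them ever need replacing.

### 1.2 Related Work

Feng, Yin and Yang [7] use a prediction with known error to eliminate suboptimal actions, and require near-optimality from every state. Their bound gives no saving when the predicted action values tie, whereas ours needs no action gaps. Qu et al. [14] obtain savings when every wrong row is wrong by a known margin. Golowich and Moitra [8] study predicted action values in the regret setting.

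Cohen, Mansour and Moshkovitz [4] study small sets with low escape probability for one fixed policy. Growing a set from escaping trajectories, and charging the additions to an optimal set, is their idea. We need a set that works for all policies under unknown dynamics. Chen, Pacchiano and Zhang [3] give regret bounds in terms of the number of reachable states. We know of no earlier tight bound for general escape profiles, even without a prediction.

We use several known tools: the total variance argument [2], leave-one-out decoupling [1, 10], monotone confidence widths [16], limited-translation estimators [6] and holdout reuse [5]. Our union bound over run histories is similar in spirit to one in [15].

### 1.3 Notations

We write $[N]=\{1,\dots,N\}$. The letter $c$ denotes positive absolute constants that may change between occurrences. A tilde in $\tilde O$ or $\tilde\Theta$ hides logarithmic factors. Policies are stationary and may be randomized. The trajectory is $z_t=(i_t,a_t)$ with $i_0\sim q$, and $\gamma^\infty=0$.

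## 2 Preliminaries

### 2.1 Value Function and Loss

Let $v^\pi(q)=\mathbb E^\pi\sum_{t\ge0}\gamma^tr_{z_t}$ and $\mathrm{Loss}(\pi)=\max_{\pi'}v^{\pi'}(q)-v^\pi(q)$. An algorithm with budget $T\ge1$ draws at most $T$ samples, adaptively, and returns a policy.

The *minimax loss* of a class of instances is the least loss that an algorithm can guarantee on every instance with probability $0.95$. When we convert loss bounds into sample complexities, we ignore logarithmic factors in both $T$ and $\epsilon$.

### 2.2 Escape Profile and Rate

For $B\subseteq\mathcal N$, let $\tau_B$ be the first time $t$ with $z_t\notin B$.

**Definition 1.** The *escape probability* of $B$ and the *escape profile* of $P$ are
$$\mathrm{esc}_P(B)=\sup_\pi\mathbb E_P^\pi[\gamma^{\tau_B}],\qquad \theta_P(m)=\min_{|B|<m}\mathrm{esc}_P(B)\quad(m\in[N]).$$

A *profile* is a non-increasing function $\theta:[N]\to[0,1]$ with $\theta(1)=1$. We study the class of instances with $\theta_P\le\theta$ and $\mathrm{Dist}\le\Delta$, where $\Delta\in[0,2]$. The choice $\theta\equiv1$ allows every DMDP. The choice $\Delta=2$ amounts to having no prediction. Define
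$$d=\min\{1,H\Delta\},\qquad \lambda_m=\min\Big\{d,\sqrt{\tfrac{Hm}{T}}\Big\},\qquad u=\max_{m\in[N]}\min\Big\{\theta(m),\tfrac{Hm}{T},d\Big\},$$
and
$$\boxed{\ \mathcal R(\theta,\Delta,T)=H\Big(\max_{m\in[N]}\theta(m)\lambda_m+u\,\lambda_N\Big).\ }\tag{2}$$

Here $\lambda_m$ is the relative accuracy attainable on a known set of $m$ pairs. The quantity $u$ is the mass of trajectories that neither the prediction nor simulation can locate.

For every $B$ we have
$$|\mathrm{esc}_P(B)-\mathrm{esc}_{\hat P}(B)|\le d.\tag{3}$$
To see this, couple the two trajectories under the same policy. They first separate at time $t+1$ with probability at most $\Delta/2$. In that case the two values of $\gamma^{\tau_B}$ differ by at most $\gamma^{t+1}$. Summing over $t$ gives the bound $H\Delta/2$, and the bound $1$ is trivial.

## 3 Impossibility Results

The algorithms in this section may know $\theta$ and $\Delta$. The proofs are in Appendix B.

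**Theorem 1.** *Let $\gamma\ge1/2$ and $N\ge5$, and let $\theta$ be a profile with $\theta(5)=1$. For every $\Delta$, every $T$ and every algorithm with budget $T$, there is an instance with $N$ pairs, $\theta_P\le\theta$ and $\mathrm{Dist}\le\Delta$ on which*
$$\mathrm{Loss}\ge c\,\mathcal R(\theta,\Delta,T)$$
*with probability at least $1/10$.*

The condition $\theta(5)=1$ leaves room for a start state, one binary decision and two outcomes. In the hard instances, the start state slowly leaks into states at which the better action is difficult to identify. For the first term of (2), the prediction reveals these states. For the second, it omits the leak, and the states are mixed with unreachable decoys.

The next result does not require specially designed dynamics. Take any DMDP with $n$ states, two actions per state, transition matrix $R$ and any initial distribution. Add two absorbing states $\oplus$ and $\ominus$. Set the reward to $1$ at $\oplus$ and to $0$ elsewhere. From the original states, let $\hat P^R$ follow $R$ with probability $\gamma$, and otherwise move to $\oplus$ or $\ominus$ with equal probabilities. Here $N=2n+2$.

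**Theorem 2.** *Let $\gamma\ge1/2$. For every $R$, $\Delta$, $T$ and every algorithm with budget $T$, there is a matrix $P$ within distance $\Delta$ of $\hat P^R$ on which $\mathrm{Loss}\ge cH\Delta\lambda_N$ with probability at least $1/10$. In particular, $\Omega(NH^3\Delta^2\epsilon^{-2})$ samples are necessary whenever $\epsilon<cH\Delta d$.*

Finally, the standard bandit argument [13] rules out (1).

**Proposition 1.** *Let $\gamma=1/2$, $N\ge6$ and $\epsilon\le1/16$. Every algorithm with budget $T\le(N-2)/(512\epsilon^2)$ has expected loss at least $2\epsilon$ on some three-state instance with $N$ pairs and $\mathrm{Dist}=8\epsilon$.*

For $N=\lceil1/\epsilon\rceil$, this requires $\Omega(\epsilon^{-3})$ samples, while (1) equals $\tilde O(\epsilon^{-2})$.

## 4 Leveraging $\hat P$ at the Optimal Rate

Fix $\delta\in(0,1)$. Put $L=\lceil c_0\ln(2NHT/\delta)\rceil$ for a sufficiently large absolute constant $c_0$, and put $D=\lceil HL\rceil$.

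### 4.1 Estimators

A *batch* at $z$ consists of $n$ independent samples from $P_z$. Let $\tilde P_z$ be its empirical distribution and let $\kappa=L/n$. For $v\in[0,h]^{\mathcal S}$, let $\sigma_z$ and $\tilde\sigma_z$ be the standard deviations of $v$ under $P_z$ and $\tilde P_z$. The batch is *accurate at $v$* if
$$|(\tilde P_z-P_z)v|\le2\sigma_z\sqrt\kappa+3h\kappa\qquad\text{and}\qquad|\tilde\sigma_z-\sigma_z|\le6h\sqrt\kappa .$$
Its *width* is $\beta_z(v)=\max\{6\tilde\sigma_z\sqrt\kappa,\,36h\kappa\}$. An accurate batch satisfies
$$2\sigma_z\sqrt\kappa+3h\kappa\ \le\ 2\tilde\sigma_z\sqrt\kappa+15h\kappa\ \le\ \beta_z(v)\ \le\ 6\sigma_z\sqrt\kappa+36h\kappa.\tag{4}$$

A *Bellman system* is a family of maps $F_z:[0,h]^{\mathcal S}\to[0,h]$, one for each pair, that are $\gamma$-Lipschitz in the supremum norm. By contraction, the equations
$$Q_z=F_z(v),\qquad v_i=\max_aQ_{(i,a)}$$
have a unique solution. Its *greedy policy* takes the first maximizing action at each state.

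**Lemma 1.** *A batch of size $n$ at $z$ is inaccurate at $v$ with probability at most $\delta_n=4(n+1)e^{-L}$ in each of the following cases:*

*(a) $v$ is fixed;*

*(b) $v$ solves a Bellman system in which $F_z$ may depend on the batch and all other maps are fixed.*

To combine a batch with the prediction, let $\mathrm{clip}_z(v)$ be the point nearest to $\hat P_zv$ in the interval
$$[\tilde P_zv-\beta_z(v),\ \tilde P_zv+\beta_z(v)].$$
For an empty batch, let $\mathrm{clip}_z(v)=\hat P_zv$.

### 4.2 Algorithm Description

The first procedure repeatedly tries to escape from its current set, and adds the pair at which it succeeds.

**Algorithm 1: Explore$(P,m,k)$.** Put $\bar m=8(m+L)$, $h=1$ and $B=\emptyset$. Each $z\in B$ holds a training batch $\tilde P_z$ and a holdout batch $\tilde P'_z$, both of size $n=kD$. Write $\beta'_z$ for the width of the holdout.

Repeat the following steps until there have been $\bar m$ insertions, $\bar m$ refreshes or $\bar mk$ episodes. Then return $B$.

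1. Solve the system with $F_z(v)=\gamma\tilde P_zv$ for $z\in B$ and $F_z\equiv1$ for $z\notin B$.
2. Say that $z\in B$ *raises an alarm* if $|(\tilde P_z-\tilde P'_z)v|>2\beta'_z(v)$. If some pair does, *refresh* the first such pair by redrawing both of its batches.
3. If no pair raises an alarm, run one episode of the greedy policy from $q$.
   - At a pair in $B$, stop with probability $1-\gamma$, and otherwise sample the next state.
   - At a pair outside $B$, *insert* it into $B$, draw its two batches and stop.
   - Abandon the episode if it needs more than $D$ samples.

For $k=0$ the procedure returns the empty set.

**Algorithm 2: Explore-and-Clip.** Let $\mathcal I$ be the set of powers of two in $[N]$, including $1$.

1. For each $m\in\mathcal I$, put $k_m=\lfloor T/(10L\bar mD)\rfloor$ and compute
$$E_m=\text{Explore}(P,m,k_m),\qquad\hat E_m=\text{Explore}(\hat P,m,N).$$
The second call simulates the prediction and uses no real samples.
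2. Let $B_m$ be the union of $E_{m'}\cup\hat E_{m'}$ over $m'\le m$ in $\mathcal I$. Let $m(z)$ be the least $m\in\mathcal I$ with $z\in B_m$, or $N$ if there is none.
3. At each $z$, draw a fresh batch of size $n_z=\lfloor T/(256L^2m(z))\rfloor$.
4. With $h=H$, solve the system $F_z(v)=r_z+\gamma\,\mathrm{clip}_z(v)$ and return its greedy policy $\hat\pi$.

### 4.3 Analysis for Sample Complexity

The proofs for Section 4 are in Appendix C.

**Lemma 2.** *Let $m\in[N]$ and $1\le k\le\max\{N,T\}$. Then Explore$(P,m,k)$ uses at most $5\bar mkD$ samples and returns at most $\bar m$ pairs. With probability at least $1-\delta/(4L)$, its output satisfies*
$$\mathrm{esc}_P(B)\le4\theta_P(m)+2500/k .$$

**Lemma 3.** *Suppose $\mathrm{Dist}\le\Delta$, and fix any batch sizes $n_z\le T$. Put $\eta_z=\min\{d,9\sqrt{HL/n_z}\}$, with $\eta_z=d$ if $n_z=0$. The maps in step 4 form a Bellman system, and with probability at least $1-\delta/2$,*
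$$\mathrm{Loss}(\hat\pi)\le24\sup_\pi\mathbb E^\pi_P\sum_{t\ge0}\gamma^t\max_{s\le t}\eta_{z_s}.$$

**Theorem 3.** *Algorithm 2 uses at most $T$ samples. For every profile $\theta$, every $\Delta$ and every instance with $\theta_P\le\theta$ and $\mathrm{Dist}\le\Delta$, with probability at least $1-\delta$,*
$$\mathrm{Loss}(\hat\pi)\le cL^6\,\mathcal R(\theta,\Delta,T).$$

Under the conditions of Theorem 1, the minimax loss is therefore $\tilde\Theta(\mathcal R)$. The resulting sample complexities also hold for the expected loss used in [12], by taking $\delta=\epsilon/(2H)$.

Two facts hold for every profile covered by Theorem 1. Knowing the prediction error improves the minimax loss by at most a polylogarithmic factor. An error guarantee of $\Delta\ge1-\gamma$ gives the same rate as having no prediction.

**Corollary 1.** *Let $\gamma\ge1/2$ and $5\le M\le N$. Consider the instances with $\mathrm{Dist}\le\Delta$ for which $\mathrm{esc}_{\hat P}(B)=0$ for some set of at most $M$ pairs. Their minimax loss is $\tilde\Theta\big(H(\lambda_M+d\lambda_N)\big)$. Their sample complexity is given by the table in Section 1.*

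**Corollary 2.** *Let $\gamma\ge1/2$ and $\theta(m)=\min\{1,\sqrt{5/m}\}$. In the range $H\le T\le N$, with $N\ge5$ and $Hd\gtrsim\epsilon$, the minimax sample complexity is*
$$\tilde\Theta\big(H^3\epsilon^{-2}+H^4d^3\epsilon^{-3}\big).$$

In Corollary 2, the class of true DMDPs does not change with $\Delta$, so the whole saving comes from the prediction. The rate $H^3\epsilon^{-2}$ is already reached at $\Delta=\epsilon^{1/3}H^{-4/3}$.

### 4.4 Sketch Proof for Lemma 2

When no pair raises an alarm, the greedy policy nearly maximizes the true escape probability. As long as it escapes with probability at least $2\theta_P(m)$, at least half of this probability falls on pairs of an optimal set. That set has fewer than $m$ pairs, so this situation cannot last long.

The difficulty is that $B$ depends on the training batches. Redrawing every batch after every insertion would multiply the cost by $m$. Instead, we describe a run by its list of insertions and refreshes. Each entry has at most $2N$ possible values. For a fixed list, each refresh requires a rare event involving a batch that is never used again. The probabilities of these events multiply, which outweighs the number of lists.

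## Appendix A: Comparing with Lyu, Jiang and Cheung

Our comments concern the February 2025 arXiv text of [12]. We have not examined later versions.

Bound (1) is Theorem 2 of that paper. Its proof treats the gradient estimator on the dual side as unbiased given the past. That estimator averages all earlier samples, so its conditional mean depends on those samples and is in general not the true gradient. Proposition 1 shows that no other analysis can establish (1).

The form of (1) nevertheless reappears in Corollary 1. There the factor $N\Delta^2\epsilon^{-2}$ is sharp, with horizon dependence $H^5$. At the threshold $\Delta^2=\epsilon/H^3$ where it first appears, this term equals $NH^2\epsilon^{-1}$, which is the last term of (1).

For $\theta\equiv1$, formula (2) has order $\min\{H,H^2\Delta,\sqrt{H^3N/T}\}$. This recovers the all-or-nothing behavior described in Section 1.

## Appendix B: Proofs for Section 3

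### B.1 Notations and Auxiliary Results

Let $T_z$ be the number of samples drawn at $z$. By Pinsker's inequality and the divergence decomposition [9, Lemma 15.1], the laws of an algorithm's output under $P$ and $P'$ have total variation distance at most
$$\Big(\tfrac12\sum_z\mathbb E_P[T_z]\,\mathrm{KL}(P_z\|P'_z)\Big)^{1/2}.\tag{5}$$

All constructions have absorbing states $\oplus$ and $\ominus$, with reward $1$ at $\oplus$ and $0$ elsewhere. A *coin state* $j$ has a hidden sign $x_j\in\{\pm1\}$ and actions $a\in\{\pm1\}$. Under action $a$ it moves

- to $\oplus$ with probability $(1+\alpha ax_j)/(2H)$;
- to $\ominus$ with probability $(1-\alpha ax_j)/(2H)$;
- to a coin state with probability $\gamma$, according to a kernel that does not depend on $x$.

The coins are *fair* if $\alpha=0$. Making them fair changes each coin row by $\alpha/H$ in $\ell_1$.

Start among the coin states. Let $\omega_t$ be the probability of playing the wrong action $-x_{i_t}$ at time $t$, given that the process is still among them. The value is $\frac12\sum_t\gamma^{2t+1}(1+\alpha-2\alpha\omega_t)$. Hence the loss is
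$$\alpha\sum_{t\ge0}\gamma^{2t+1}\omega_t.\tag{6}$$
Let $W_j$ be the probability that the returned policy assigns to the action $-x_j$ at $j$.

**Lemma 4.** *Suppose there are $n$ coin states, $x$ is uniform, no other row depends on $x$, and $\alpha\le\frac14\min\{1,\sqrt{Hn/T}\}$. Then $\mathbb E\big[\frac1n\sum_jW_j\big]\ge1/3$.*

*Proof.* We use Assouad's method. Flipping $x_j$ changes only the two rows at $j$. Each has divergence
$$\frac\alpha H\ln\frac{1+\alpha}{1-\alpha}\le\frac{3\alpha^2}{H}.$$
The expectations of $W_j$ before and after the flip sum to at least one minus the total variation distance. Apply (5), average over $x$ and $j$, and use Jensen's inequality. This gives
$$\mathbb E\Big[\frac1n\sum_jW_j\Big]\ge\frac12\Big(1-\sqrt{\frac{3\alpha^2T}{2Hn}}\Big)\ge\frac12\Big(1-\sqrt{\frac3{32}}\Big)\ge\frac13.\qquad\square$$

We also use the following consequence of $\mathbb EW\le\frac1{10}+\Pr(W\ge\frac1{10})$, valid for $W\in[0,1]$:
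$$\mathbb EW\ge1/5\quad\Longrightarrow\quad\Pr(W\ge1/10)\ge1/10.\tag{7}$$

### B.2 Proof for Theorem 1

**Construction.** Take integers $k,b\ge1$ with $2kb+3\le N$, and take $w\in[0,1]$. There are $k$ blocks of $b$ coin states. A coin state that does not move to $\oplus$ or $\ominus$ stays where it is. In each block $\ell$, one state $y_\ell$ is selected.

The process starts at a root with one action. The root moves to each $y_\ell$ with probability $w/(Hk)$ and otherwise stays. Unreachable absorbing states bring the number of pairs to $N$.

The set consisting of the root pair has escape probability
$$\frac{\gamma w/H}{1-\gamma(1-w/H)}=\frac{\gamma w}{1+\gamma w}\in[w/3,\,w].$$
At most $2k+3$ pairs are reachable. Thus $\theta_P(m)\le w$ for $m\ge2$, and $\theta_P(m)=0$ for $m>2k+3$. In particular,
$$w\le\theta(2k+3)\quad\Longrightarrow\quad\theta_P\le\theta.\tag{8}$$

**Lemma 5.** *Suppose $\alpha\le\frac14\min\{1,\sqrt{Hkb/T}\}$, and either $b=1$ or $w\le Hk/(8T)$. Suppose the prediction does not depend on $(x,y)$. Then for every algorithm there is a choice of $(x,y)$ on which $\mathrm{Loss}\ge Hw\alpha/90$ with probability at least $1/10$.*

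*Proof.* By (6), the loss from coin state $j$ is $\alpha\gamma W_j/(1-\gamma^2)\ge H\alpha W_j/3$. Therefore
$$\mathrm{Loss}\ge\frac{Hw\alpha}9\,W,\qquad\text{where }W=\frac1k\sum_\ell W_{y_\ell}.$$
Draw $x$ and $y$ independently and uniformly. If $b=1$, Lemma 4 gives $\mathbb EW\ge1/3$.

Otherwise, draw $T$ transitions from every pair in advance, and answer the algorithm's queries from these lists. Call a block *exposed* if one of its states occurs in the root's list. The expected number of exposed blocks is at most $Tw/H\le k/8$.

Condition on $x$, all the lists and the algorithm's randomness. This determines every $W_j$. Only the root row depends on $y$, so $y_\ell$ remains uniform in each unexposed block. Applying Lemma 4 for each fixed $y$, we obtain
$$\mathbb EW\ge\mathbb E\Big[\frac1{kb}\sum_jW_j\Big]-\frac18\ge\frac13-\frac18\ge\frac15 .$$
In both cases, apply (7) and fix a choice of $(x,y)$ at least as hard as the average. $\square$

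For $m\in[N]$, put $k(m)=\lfloor(\max\{m,5\}-3)/2\rfloor$. Then $k(m)\ge m/6$ and $2k(m)+3\le N$. Since $\theta(5)=1$, we also have $\theta(2k(m)+3)\ge\theta(m)$.

**First term.** Given $m$, take
$$k=k(m),\qquad b=1,\qquad w=\theta(m),\qquad\alpha=\lambda_m/10.$$
The prediction has the true root row and fair coins, so $\mathrm{Dist}=\alpha/H\le\Delta$. By (8), the instance belongs to the class. Since $10\ge4\sqrt6$, Lemma 5 applies and gives a loss of at least $cH\theta(m)\lambda_m$.

**Second term.** Let $m$ attain the maximum defining $u$. Take
$$k=k(m),\qquad b=\Big\lfloor\frac{N-3}{2k}\Big\rfloor,\qquad w=\frac u{48},\qquad\alpha=\frac{\lambda_N}{13}.$$
Then $kb\ge(N-3)/4\ge N/10$ and $w\le Hm/(48T)\le Hk/(8T)$. The prediction has an absorbing root and fair coins, so
$$\mathrm{Dist}=\max\{2w,\alpha\}/H\le d/H\le\Delta.$$
Since $w\le\theta(m)$, condition (8) holds. Since $13\ge4\sqrt{10}$, Lemma 5 gives a loss of at least $cHu\lambda_N$.

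Choosing the construction with the largest bound proves the theorem. $\square$

### B.3 Proof for Theorem 2

Regard the $n$ original states as coin states with $\alpha=\lambda_N/8$. Replace $R$ by $(1-\Delta/4)R+(\Delta/4)U$, where every row of $U$ is uniform on these states. The distance from $\hat P^R$ is at most $\Delta/2+\alpha/H\le\Delta$.

At every time $t\ge1$, each coin state has conditional probability at least $\Delta/(4n)$, whatever the policy. Put $W=\frac1n\sum_jW_j$. By (6),
$$\mathrm{Loss}\ge\alpha\,\frac{\gamma^3}{1-\gamma^2}\,\frac\Delta4\,W\ge\frac{H\Delta\alpha}{48}\,W .$$
Since $n\ge N/4$, Lemma 4 and (7) apply and give the first claim. If $\epsilon<cH\Delta d$, a loss of at most $\epsilon$ forces $cH\Delta\sqrt{HN/T}\le\epsilon$. This is the second claim. $\square$

### B.4 Proof for Proposition 1

The start state has $A=N-2\ge4$ actions. Under $\hat P$, each leads to $\oplus$ or $\ominus$ with equal probabilities. Under $P^a$, action $a$ instead leads to $\oplus$ with probability $1/2+4\epsilon$. The loss under $P^a$ is $4\epsilon(1-\hat\pi(a))$.

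The divergence from the predicted row to the changed row is $-\frac12\ln(1-64\epsilon^2)\le64\epsilon^2$. Comparing each $P^a$ with $\hat P$ through (5) gives
$$\frac1A\sum_a\mathbb E_{P^a}[\hat\pi(a)]\le\frac1A+\sqrt{\frac{32\epsilon^2T}A}\le\frac12 .$$
Hence the expected loss is at least $2\epsilon$ for some $a$. $\square$

## Appendix C: Proofs for Section 4

### C.1 Proof for Lemma 1

Accuracy is automatic if $\kappa\ge1$, so assume $\kappa<1$.

For fixed $v$, put $\tilde s^2=\tilde P_z(v-P_zv)^2$. Apply Bernstein's inequality to $v$ and to $(v-P_zv)^2$. The latter has variance at most $h^2\sigma_z^2$. With probability at least $1-4e^{-L}$,
$$|(\tilde P_z-P_z)v|\le\sigma_z\sqrt{2\kappa}+\tfrac23h\kappa,\qquad|\tilde s^2-\sigma_z^2|\le h\sigma_z\sqrt{2\kappa}+\tfrac23h^2\kappa.\tag{9}$$
The second inequality implies $|\tilde s-\sigma_z|\le(\sqrt2+\sqrt{2/3})h\sqrt\kappa$. The first, together with $\sigma_z\le h/2$, implies
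$$|\tilde s-\tilde\sigma_z|\le|(\tilde P_z-P_z)v|\le1.4h\sqrt\kappa.$$
Hence $|\tilde\sigma_z-\sigma_z|\le4h\sqrt\kappa$, which proves (a).

Means and standard deviations are $1$-Lipschitz in the supremum norm. So (9) in fact gives accuracy at every vector within distance $h\kappa/2$ of $v$.

For (b), let $v^s$ solve the system in which $F_z$ is replaced by the constant $s\in[0,h]$. This vector does not depend on the batch. The fixed-point equations give
$$\|v^s-v^{s'}\|_\infty\le\max\{|s-s'|,\ \gamma\|v^s-v^{s'}\|_\infty\},$$
so $\|v^s-v^{s'}\|_\infty\le|s-s'|$. By uniqueness, $v=v^{Q_z}$. Thus $v$ is within $h/(2n)\le h\kappa/2$ of $v^s$ for some $s\in\{0,h/n,\dots,h\}$. A union bound for (9) over these $n+1$ vectors finishes the proof. $\square$

### C.2 A Weighted Variance Bound

Fix $v\in[0,h]^{\mathcal S}$, a policy, and a stopping time $\tau$ for $(z_t)$. Put $\rho_t=v_{i_t}-\gamma P_{z_t}v$. Telescoping gives
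$$q^\top v=\mathbb E\Big[\sum_{t<\tau}\gamma^t\rho_t+\gamma^\tau v_{i_\tau}\Big].\tag{10}$$

**Lemma 6.** *Let $w_t\ge0$ be non-decreasing in $t$ and determined by $z_0,\dots,z_t$. Suppose $w_t\le\bar w$ for $t<\tau$. Then*
$$\mathbb E\sum_{t<\tau}\gamma^tw_t\,\gamma^2\sigma_{z_t}^2\le\bar wh^2\,\mathbb E\gamma^\tau+2h\,\mathbb E\sum_{t<\tau}\gamma^tw_t|\rho_t| .$$

*Proof.* With $v^2$ denoting the coordinatewise square,
$$\gamma^2\sigma_{z_t}^2\le\gamma P_{z_t}v^2-(\gamma P_{z_t}v)^2\le\gamma P_{z_t}v^2-v_{i_t}^2+2h|\rho_t| .$$
Put $Y_t=\gamma^tv_{i_t}^2$. After weighting and summing, the first two terms on the right contribute $\mathbb E\sum_{t<\tau}w_t(Y_{t+1}-Y_t)$. The $Y_t$ are nonnegative and the weights are non-decreasing. Summation by parts therefore bounds the sum pathwise by $\bar wY_\tau\le\bar wh^2\gamma^\tau$. $\square$

In both applications below, $(Q,v)$ solves a Bellman system and $\xi_z$ is a residual defined there. For a given policy and stopping time, write
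$$X=\mathbb E\sum_{t<\tau}\gamma^t|\xi_{z_t}|,\qquad G=\mathbb E\sum_{t<\tau}\gamma^t(v_{i_t}-Q_{z_t})\ge0 .$$
These expectations are over a new trajectory under $P$, with $(Q,v)$ fixed. For the greedy policy, $G=0$.

### C.3 Proof for Lemma 2

Episodes use at most $\bar mkD$ samples, and batches use at most $4\bar mkD$. The bound on $|B|$ follows from the stopping rule.

An episode is abandoned with probability at most $\gamma^D\le e^{-L}$. At a cost of $\bar mke^{-L}$ in failure probability, we may analyze the procedure without abandonment. Draw in advance $\bar m+1$ training batches and $\bar m+1$ holdout batches for each pair. Episodes use separate randomness.

**Step 1: holdouts are accurate whenever they are used.** Fix one holdout batch. Consider a modified run in which this batch never raises an alarm. The modified run is independent of the batch and produces at most $2\bar m+1$ distinct vectors $v$. The actual run agrees with it until the batch is discarded. By Lemma 1(a) and a union bound, the claim fails with probability at most $N(\bar m+1)(2\bar m+1)\delta_n$.

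When the claim holds, (4) has two consequences.

- If $z$ raises an alarm, then $|(\tilde P_z-P_z)v|>\beta'_z(v)$, so its training batch is inaccurate at $v$.
- If $z$ raises no alarm, then
$$|(\tilde P_z-P_z)v|\le3\beta'_z(v)\le18\sigma_z\sqrt\kappa+108\kappa.\tag{11}$$

**Step 2: there are fewer than $\bar m$ refreshes.** A *script* is a possible list of at most $2\bar m$ operations, each of the form "insert $z$" or "refresh $z$". There are at most $(2N+1)^{2\bar m}$ scripts.

Fix a script with $\bar m$ refreshes. Each of its prefixes specifies $B$ and the indices of the training batches in use. It therefore defines a vector $v$ as a function of those batches, whether or not the run follows the script. Let $\mathcal E_s$ be the event that the training batch discarded at the $s$-th refresh is inaccurate at the vector defined just before that refresh.

The events $\mathcal E_{s+1},\dots,\mathcal E_{\bar m}$ do not involve that batch. Given all other training batches, Lemma 1(b) bounds the probability of $\mathcal E_s$ by $\delta_n$. Therefore
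$$\Pr(\mathcal E_1\cap\dots\cap\mathcal E_{\bar m})\le\delta_n\Pr(\mathcal E_2\cap\dots\cap\mathcal E_{\bar m})\le\dots\le\delta_n^{\bar m}.$$

If Step 1 succeeds and the run makes $\bar m$ refreshes, then all these events hold for the script that it follows. This has probability at most $((2N+1)^2\delta_n)^{\bar m}$. By the choice of $L$, that is at most $(2N+1)^2\delta_n$.

**Step 3: each episode uses a good escaping policy.** Consider the start of an episode, when (11) holds for all $z\in B$. Put $\xi_z=Q_z-\gamma P_zv$ for $z\in B$. By (11) and the inequality of arithmetic and geometric means,
$$|\xi_z|\le\gamma^2\sigma_z^2/8+756\kappa.$$

Take any policy $\pi$, and put $\tau=\tau_B$ and $p_\pi=\mathbb E^\pi\gamma^\tau$. Before time $\tau$ we have $\rho_t=\xi_{z_t}+(v_{i_t}-Q_{z_t})$. Apply Lemma 6 with $w_t=1/8$, and use $H\kappa\le1/k$:
$$X\le\frac{p_\pi}8+\frac{X+G}4+\frac{756}k,\qquad\text{so}\qquad X\le\frac{p_\pi}6+\frac G3+\frac{1008}k .$$
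Since $v_{i_\tau}=1$ when $\tau$ is finite, (10) gives $|q^\top v-p_\pi-G|\le X$. Thus every policy satisfies
$$q^\top v\ge\tfrac56p_\pi-1008/k.$$
Let $p$ be the value of $p_\pi$ for the greedy policy. As $G=0$ for that policy, $q^\top v\le\frac76p+1008/k$. Combining the two bounds,
$$\mathrm{esc}_P(B)\le2p+2420/k.\tag{12}$$

**Step 4: some episode has small $p$.** Let $B^*$ attain $\theta_P(m)$, so that $|B^*|<m$. Put $p_0=\max\{2\theta_P(m),1/k\}$. Given the past, an episode inserts a pair with probability $p$. It inserts a pair outside $B^*$ with probability at most $\theta_P(m)$, because doing so requires leaving $B^*$.

For an episode with $p\ge p_0$, define
$$Z=\frac1{8k}+\frac18\mathbf 1[\text{a pair is inserted}]-\mathbf 1[\text{a pair of }B^*\text{ is inserted}].$$
For other episodes, put $Z=0$. When $p\ge p_0$, at least half of the insertion probability falls on $B^*$. Hence
$$\mathbb E[e^Z\mid\text{past}]\le e^{1/(8k)}\Big(1-p+p\,\frac{e^{1/8}+e^{-7/8}}2\Big)\le e^{1/(8k)-p/5}\le1 .$$
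By Markov's inequality, the sum of $Z$ over all episodes is less than $L$ with probability at least $1-e^{-L}$.

By Step 2, the run ends with $\bar m$ insertions or $\bar mk$ episodes. If every episode had $p\ge p_0$, the sum would be at least $\bar m/8-|B^*|>L$. So some episode has $p<p_0$. At that episode, (12) gives
$$\mathrm{esc}_P(B)\le4\theta_P(m)+2500/k.$$
Later insertions can only decrease the escape probability.

The failure probabilities sum to at most $(2NHTL)^ce^{-L}$. This is at most $\delta/(4L)$ when $c_0$ is large enough. $\square$

### C.4 Proof for Lemma 3

**The maps form a Bellman system.** This is clear for empty batches, so consider a nonempty one. The number $\mathrm{clip}_z(v)$ lies between $\hat P_zv$ and $\tilde P_zv$. Hence $F_z$ takes values in $[0,1+\gamma H]=[0,H]$.

Where $\tilde\sigma_z>6H\sqrt\kappa$, the gradient of $\tilde P_zv\pm\beta_z(v)$ has entries
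$$\tilde P_z(j)\Big(1\pm\frac{6\sqrt\kappa\,(v_j-\tilde P_zv)}{\tilde\sigma_z}\Big).$$
They are nonnegative and sum to one. Elsewhere, $\beta_z$ is constant. Since $\tilde\sigma_z^2$ is quadratic, any segment splits into at most three pieces of these two kinds. Both endpoints of the interval are therefore $1$-Lipschitz. So is $\mathrm{clip}_z$, which is the median of these endpoints and $\hat P_zv$.

**Residuals.** By Lemma 1(b) and a union bound, with probability at least $1-\delta/2$ every nonempty batch is accurate at the solution $v$. Each clipping interval then contains $P_zv$.

Put $\xi_z=Q_z-r_z-\gamma P_zv$ and $\kappa_z=L/n_z$. Projection onto the interval cannot increase the distance to $P_zv$, and the interval has length $2\beta_z(v)$. By (4),
$$|\xi_z|\le\min\{H\Delta,\ 12\gamma\sigma_z\sqrt{\kappa_z}+72H\kappa_z\}.$$
For an empty batch, only the first bound is used. We claim that
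$$|\xi_z|\le\eta_z\big(1+\gamma^2\sigma_z^2/H\big)\qquad\text{whenever }\eta_z\le1/4.\tag{13}$$
If $\eta_z=d$, then $d=H\Delta$ and the first bound suffices. Otherwise $\eta_z=9\sqrt{H\kappa_z}$ and $\sqrt{H\kappa_z}\le1/36$. Then (13) follows from
$$12\gamma\sigma_z\sqrt{\kappa_z}\le6\sqrt{H\kappa_z}\,\big(1+\gamma^2\sigma_z^2/H\big),\qquad72H\kappa_z\le2\sqrt{H\kappa_z}.$$

**From residuals to values.** Fix a policy $\pi$ and put
$$w_t=\max_{s\le t}\eta_{z_s},\qquad A_\pi=\mathbb E^\pi\sum_{t\ge0}\gamma^tw_t,\qquad\tau=\inf\{t:w_t>1/4\}.$$
Since $w_t>1/4$ from time $\tau$ onward, $H\,\mathbb E\gamma^\tau\le4A_\pi$.

Here $\rho_t=r_{z_t}+\xi_{z_t}+(v_{i_t}-Q_{z_t})$. By (13) and Lemma 6,
$$X\le A_\pi+\frac H4\,\mathbb E\gamma^\tau+2\Big(A_\pi+\frac{X+G}4\Big)\le4A_\pi+\frac{X+G}2 .$$
Hence $X\le8A_\pi+G$.

Both $v$ and the value function of $\pi$ take values in $[0,H]$. Comparing (10) with the definition of $v^\pi(q)$ gives
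$$|q^\top v-v^\pi(q)-G|\le X+H\,\mathbb E\gamma^\tau\le12A_\pi+G .$$
For an optimal policy $\pi^*$, this yields $v^{\pi^*}(q)\le q^\top v+12A_{\pi^*}$. For $\hat\pi$ we have $G=0$, so $q^\top v\le v^{\hat\pi}(q)+12A_{\hat\pi}$. Adding the two inequalities proves the lemma. $\square$

### C.5 Proof for Theorem 3

**Budget.** We have $|\mathcal I|\le L$ and $\bar m\le16Lm$. By Lemma 2, step 1 uses at most $T/2$ real samples. Also $|B_m|\le64Lm$. Step 3 therefore uses at most
$$\sum_{m\in\mathcal I}\frac{64Lm\,T}{256L^2m}+\frac T{256L^2}\le\frac T2$$
samples.

The batches of step 3 are fresh, so Lemma 3 applies conditionally on step 1. With probability at least $1-\delta$, its conclusion holds together with that of Lemma 2 for every call with $k\ge1$. Assume this event.

**Escape probabilities.** If $k_m\ge1$, then $1/k_m\le cL^3Hm/T$. If $k_m=0$, then $cL^3Hm/T\ge1$. In both cases,
$$\mathrm{esc}_P(E_m)\le4\theta(m)+cL^3Hm/T.$$
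Lemma 2 for $\hat P$ and two uses of (3) give
$$\mathrm{esc}_P(\hat E_m)\le4\theta(m)+5d+c/N.$$
Put $\phi(m)=\min\{d,Hm/T\}$. Escape probabilities decrease under inclusion, so
$$\mathrm{esc}_P(B_m)\le cL^3\Big(\min_{m'\in\mathcal I,\ m'\le m}\{\theta(m')+\phi(m')\}+\frac1N\Big).\tag{14}$$

The minimum in (14) is at most $2\theta(m)+4u$. If $\theta(m)>\phi(m)$, this follows by taking $m'=m$. Otherwise, let $m'\le m$ be the least element of $\mathcal I$ with $\theta(m')\le\phi(m')$. There are two cases.

- If $m'=1$, then $\theta(1)=\phi(1)=u=1$.
- If $m'>1$, then $\phi(m'/2)<\theta(m'/2)$, so $\phi(m'/2)\le u$. Hence $\theta(m')+\phi(m')\le2\phi(m')\le4u$.

**Loss.** The choice of $n_z$ gives $\eta_z\le cL^{3/2}\lambda_{m(z)}$, including when $n_z=0$. If $m(z)>1$, then $z\notin B_m$ for some $m\in\mathcal I$ with $m(z)\le2m$. Since $\lambda_{2m}\le2\lambda_m$,
$$\max_{s\le t}\lambda_{m(z_s)}\le\lambda_1+2\sum_{m\in\mathcal I}\lambda_m\mathbf 1[\tau_{B_m}\le t].$$
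Lemma 3 and (14) now give
$$\begin{aligned}\mathrm{Loss}(\hat\pi)&\le cL^{3/2}H\Big(\lambda_1+\sum_{m\in\mathcal I}\lambda_m\,\mathrm{esc}_P(B_m)\Big)\\&\le cL^6H\Big(\lambda_1+\max_m\theta(m)\lambda_m+u\lambda_N+\frac{\lambda_N}N\Big).\end{aligned}$$
Finally, $\lambda_N/N\le\lambda_1=\theta(1)\lambda_1$. The right side is therefore at most $cL^6\mathcal R$. $\square$

### C.6 Proofs for Corollaries 1 and 2

**Corollary 1.** By (3), the true profile is at most $d$ for $m>M$. Also $u\le d$. Theorem 3 gives the upper bound.

For the lower bound, apply Lemma 5 twice, with $b=1$ and fair predicted coins.

- Take $k=k(M)$, $w=1$ and $\alpha=\lambda_M/10$, and predict the root row exactly. The prediction reaches at most $M$ pairs, and the loss is at least $cH\lambda_M$.
- Take $k=k(N)$, $w=d/2$ and $\alpha=\lambda_N/10$, and predict an absorbing root. The prediction reaches one pair, and the loss is at least $cHd\lambda_N$.

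In both cases $\mathrm{Dist}\le d/H\le\Delta$.

To obtain the table, observe that $H\lambda_M\le\epsilon$ exactly when $Hd\le\epsilon$ or $T\ge MH^3\epsilon^{-2}$. Likewise, $Hd\lambda_N\le\epsilon$ exactly when $Hd^2\le\epsilon$ or $T\ge NH^3d^2\epsilon^{-2}$. In the first row no samples are needed, because Lemma 3 with all batches empty gives loss at most $24Hd$. $\square$

**Corollary 2.** Put $K=T/H\in[1,N]$, so that $\lambda_N=d$. Up to constants, the first maximum in (2) is attained at $m=\max\{1,d^2K\}$, and the maximum defining $u$ is attained at $m=K^{2/3}$. Hence
$$\mathcal R=\Theta\Big(H\min\{d,K^{-1/2}\}+Hd\min\{d,K^{-1/3}\}\Big).$$
Suppose $Hd>\epsilon$. The first summand is at most $\epsilon$ exactly when $K\ge(H/\epsilon)^2$. The second is at most $\epsilon$ exactly when $Hd^2\le\epsilon$ or $K\ge(Hd/\epsilon)^3$. If $Hd^2\le\epsilon$, then $(Hd/\epsilon)^3\le(H/\epsilon)^{3/2}$, which is dominated by the first requirement.

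The required $K$ therefore has order $(H/\epsilon)^2+(Hd/\epsilon)^3$. Theorems 1 and 3 give the result. $\square$

## Appendix D: Discussions on Future Directions

**Individual instances.** Theorems 1 and 3 match on classes indexed by a profile. A particular DMDP may be easier than its class. A bound combining escape profiles with the action gaps of [7] could capture part of this difference.

**Stopping.** Like the algorithm of [12], ours takes a budget as input. It attains the optimal rate for that budget without knowing its own loss. Stopping at a certified accuracy is a separate problem, which we do not address.

**Logarithmic factors.** We have not optimized the factor $L^6$. The exact price of not knowing $\theta$ and $\Delta$ remains open.
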